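# Aligning One Continuation Value Enables Transfer in Online RL: The Price of an Inexact Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-weighted targeting (RWT) uses the transition density ratio to align a source Bellman operator with the target at every continuation value. We ask what happens when the ratio is wrong by a factor $1\pm\eta$ that never improves, and the remaining Bellman mismatch is known to be $d$-dimensional only at the optimal value function. This is the weakest condition under which the two-stage RWT update has $Q^*$ as a fixed point.

We show that $\sqrt N$ regret remains achievable for arbitrary dynamics, with no dependence on the number of states or actions. For horizon $H$, the price of the inexact ratio is exponential in
$$\Lambda=\eta^2H+H\log\bigl(1+\eta\sqrt{d/H}\bigr).$$
Up to polynomial factors, the optimal coefficient of $\sqrt N$ lies between $e^{c\Lambda}$ and $e^{C\Lambda\sqrt{\log(ed)}}$. When $d$ and $H$ are polynomially related, it is polynomial if and only if $\eta^2dH=O(\log d)$. The lower bounds hold with identical rewards and a known source, where the exact ratio would give zero regret.

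## 1 Introduction

An agent that starts a new task often has a good model of a related one. Chen, Zhang, Chai and Yan (2026) observe that the obstacle to using this model is the *one-step Bellman mismatch*, which changes with the continuation value. Their RWT operator removes that dependence by a change of measure, leaving a fixed correction to be learned from target data. Their analysis assumes that the error of the estimated density ratio vanishes as learning proceeds.

A density ratio, however, is a function of $(s,a,s')$, and it can be as hard to learn as the target dynamics. It also provides more than optimal control seems to need, since only one continuation value appears in the Bellman optimality equation. This suggests a question:

> *If the mismatch is simple at the optimal continuation value, how accurate does the re-weighting have to be?*

We show that a fixed accuracy suffices, independent of the number of episodes, and we determine what each level of accuracy costs.

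**Contributions.**

(i) *Conceptual:* We formulate alignment at the optimum, which assumes no low-dimensional structure for the mismatch at any other continuation value.

(ii) *Algorithmic:* We give an elimination method that searches for experiments on which misalignment is small compared with the current disagreement between candidates.

(iii) *Theoretical:* We prove upper and lower regret bounds whose exponents agree up to a factor $O(\sqrt{\log(ed)})$, and we locate the boundary of polynomial regret up to constants.

### 1.1 Related Work and Our Distinction

**Transfer under task shift.** Existing guarantees control the mismatch for all the continuation values that an algorithm may meet. They use an accurate ratio (Chen et al., 2026), a sparse transition difference (Chai et al., 2025), a bound over all iterations (Luo et al., 2026), or a tabular or linear mixture model (Wu et al., 2026; Zhang and Sinclair, 2026). Correcting a wrong model through its rewards appears in Talvitie (2018) and in operator splitting value iteration (Rakhsha et al., 2022). We use the same parametrization and study the cost of learning the correction online.

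**Realizability and misspecification.** Linear extrapolation amplifies errors by $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Guarantees under approximate Bellman completeness contain a term linear in $N$ (Zanette et al., 2020). For bandits, Liu et al. (2023) avoid such a term when errors vanish at the optimum. Linear realizability of $Q^*$ alone is exponentially hard (Weisz et al., 2021; Wang et al., 2021). Our first lower bound borrows their nearly orthogonal features and geometrically fading signal. Their instances have no parameter for closeness to a known model, and we determine how hardness depends on that parameter.

**Techniques.** We use average Bellman tests and volume counting as in Jiang et al. (2017), recursive search for disagreement as in Du et al. (2019), and tensor powers as in Barvinok (2014). The main new step is Lemma A.3, which controls the misalignment of a whole block of stages without a suboptimality gap, coverage or resets.

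## 2 Transferability via Alignment at the Optimum

### 2.1 Problem Setup

The state and action spaces are finite but arbitrarily large. Episodes are undiscounted, have length $H$, and start at a fixed state $s_1$. The target has kernels $P_h$, rewards $r_h\in[0,1]$ with means $R_h$, and optimal values $Q^*,V^*$. We write
$$\operatorname{Regret}(N)=\sum_{n=1}^N\bigl(V_1^*(s_1)-V_1^{\pi_n}(s_1)\bigr).$$

A source task $(R^{(1)},P^{(1)})$ and normalized weights $\widehat\omega$ define the *reference model* $\bar R=R^{(1)}\in[0,1]$, $\bar P=\widehat\omega P^{(1)}$. Taking $\widehat\omega\equiv1$ means no re-weighting. The target and RWT operators are
$$\mathcal B_hV=R_h+P_hV,\qquad \bar{\mathcal B}_hV=\bar R_h+\bar P_hV .$$
The learner knows the reference model, as in the limit of abundant source data. It sees the target only through online episodes. Throughout, $c$ and $C$ denote positive absolute constants.

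**Assumption 2.1 (Residual ratio).** For a known $\eta\in(0,1/2]$, we have $P_h=\omega_h\bar P_h$ with $|\omega_h(s'\mid s,a)-1|\le\eta$ everywhere. The function $\omega$ is unknown.

### 2.2 Structured Mismatch at One Continuation Value

Let $\Delta_h^*=\mathcal B_hV_{h+1}^*-\bar{\mathcal B}_hV_{h+1}^*$.

**Assumption 2.2 (Alignment at the optimum).** For known features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one, and known $B\ge1$ and $\zeta\ge0$, there are vectors $\theta_h$ with $\|\theta_h\|\le B$ and
$$\|\Delta_h^*-\phi_h^\top\theta_h\|_\infty\le\zeta\qquad(h\in[H]).$$
In the *shared* model all the $\theta_h$ are equal, so the correction space has dimension $d$. In the *stage-wise* model they may differ.

The population two-stage RWT update adds to $\bar{\mathcal B}_hV$ the projection of $\mathcal B_hV-\bar{\mathcal B}_hV$ onto the correction space. It fixes $Q^*$ exactly when $\Delta^*$ lies in that space. For an exact ratio, Assumption 2.2 with $\zeta=0$ is the finite-dimensional form of the reward-difference assumption of Chen et al. (2026). For an inexact ratio and given $\theta$, it imposes only one linear constraint on each row of $P-\bar P$. The slack $\zeta$ allows for an estimated reference model.

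### 2.3 Why the Residual Bias Matters

Write $\delta_h^\theta=\phi_h^\top\theta_h$ and define
$$Q_h^\theta=\bar R_h+\delta_h^\theta+\bar P_hV_{h+1}^\theta,\qquad V_h^\theta=\max_aQ_h^\theta,\qquad V_{H+1}^\theta=0. \tag{1}$$
Let $\pi^\theta$ be a deterministic greedy policy for $Q^\theta$. When $\zeta=0$ and $\theta^*$ is the true parameter,
$$Q_h^\theta-\mathcal B_hV_{h+1}^\theta=(\delta_h^\theta-\delta_h^{\theta^*})-(P_h-\bar P_h)(V_{h+1}^\theta-V_{h+1}^*).$$
The last term has no low-dimensional structure, and bounding it by a constant leaves linear regret. It does shrink with the current error. Informally, $L$ stages contribute a relative bias $\eta\sqrt L$, which extrapolation multiplies by $\sqrt d$. This motivates working in blocks of stages.

## 3 Blockwise Elimination: Algorithmic Framework

**Notation.** We describe the algorithm for $\zeta\le N^{-1/2}$ and $\eta\ge1/(2\sqrt{dH})$. Appendix A.4 removes both restrictions. Let $\Theta_0$ be a minimal $1/N$-net inside the parameter ball, or a product of such nets in the stage-wise model. Then divide all rewards and parameters by $2HB$.

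Split $[H]$ into consecutive blocks $I_1,\dots,I_m$ of length $L$, the last possibly shorter. Block $b$ has weight $G^b$, and we put $A=G^m$.

### 3.1 Searching for Disagreement

The learner can compute the *discrepancies*
$$D_h^{\theta,\theta'}(s)=\mathbb E_{\bar P,\pi^\theta}\Bigl[\sum_{t=h}^H|\delta_t^\theta-\delta_t^{\theta'}|(s_t,a_t)\Bigm|s_h=s\Bigr],\qquad D_{H+1}^{\theta,\theta'}=0.$$

Let $\Theta$ be the current candidate set. A *trigger* is a tuple $(b,\theta^\circ,\theta',\lambda)$ with $\theta^\circ,\theta'\in\Theta$ and $\lambda\in\{2^{-i}:0\le i\le\lceil\log_2N\rceil\}$. It *fires* at the first stage $\tau\in I_b$ with $D_\tau^{\theta^\circ,\theta'}(s_\tau)>\lambda$. If there is none, $\tau=\infty$.

The routine **Evaluate**$(\pi)$ plays $\pi$ repeatedly. After $n$ episodes, a trigger with empirical firing frequency $\hat p$ has score $G^b\lambda\sqrt{\hat p}$. Let $S_n$ be the largest score. The routine stops at the first $n$ with
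$$S_n\ge A\sqrt{W/n},$$
and returns $S_n$ and a maximizing trigger.

### 3.2 Target-Based Elimination

For a trigger and $t\in I_b$, put
$$g_t=(\delta_t^{\theta^\circ}-\delta_t^{\theta'})(s_t,a_t),\qquad \psi_t=\mathbf 1\{\tau\le t\}\operatorname{sign}(g_t).$$
Let $\hat e_t(\theta)$ be the empirical mean of
$$\psi_t\,\bigl(Q_t^\theta(s_t,a_t)-r_t-V_{t+1}^\theta(s_{t+1})\bigr),$$
and write $\hat e(\theta)=(\hat e_t(\theta))_{t\in I_b}$.

### 3.3 Algorithm Summary

**Algorithm 1.** Start with $\Theta=\Theta_0$. Repeat the following phase, halting as soon as $N$ episodes have been played.

1. Set $\pi=\pi^\theta$ for any $\theta\in\Theta$. Evaluate $\pi$, obtaining a score $S$ and a trigger $(b,\theta^\circ,\theta',\lambda)$ with frequency $\hat p$.
2. Let the *child* $\pi'$ follow $\pi$ before $\tau$ and $\pi^{\theta^\circ}$ from $\tau$ on. Evaluate $\pi'$, obtaining a score $S'$.
3. If $S'>2S$, replace $\pi$ and its score, trigger and frequency by those of $\pi'$, and return to step 2.
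4. Otherwise *cut*. Using the trigger of $\pi$ and the episodes of $\pi'$, keep only those $\theta\in\Theta$ with $\|\hat e(\theta)\|_2\le\alpha\lambda\hat p$.

If $\Theta$ becomes empty, play arbitrarily.

**Parameters.** Put $y=\eta\sqrt{d/H}$, $\ell=\log(ed)$ and $k=\lceil H\log(1+y)/\sqrt\ell\,\rceil$. Let $v=\eta^2(1+d/k)$ in the shared model and $v=\eta^2d$ in the stage-wise model. Fix a large constant $C_0$ and then a small constant $c_1$.

- **Case I, $v\le c_1$:** $L=\min\{H,\lfloor c_1/v\rfloor\}$, $G=72$ and $\alpha=C_0\eta$.
- **Case II, $v>c_1$:** $L=1$, $G=\max\{72,5760\sqrt v\}$ and $\alpha=144\eta/G$.

Finally, let $\iota=CdH\log(2BHN)$ and $W=2500L\iota/\alpha^2$. In both cases $1/\alpha\le C\sqrt{dH}$ and
$$\alpha^2Lv/\eta^2\le1/1600,\qquad \log A\le C+CH\log(1+v). \tag{2}$$

## 4 Regret Analysis

Proofs appear in Appendices A and B. Recall that $\Lambda=\eta^2H+H\log(1+\eta\sqrt{d/H})$.

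### 4.1 Main Regret Theorems

**Theorem 4.1 (Upper bound).** Under Assumptions 2.1 and 2.2, Algorithm 1, restarted periodically if $\zeta>N^{-1/2}$, satisfies
$$\mathbb E\operatorname{Regret}(N)\le\operatorname{poly}(d,H,B,\log 2N)\cdot\Gamma\cdot\bigl(\sqrt N+\zeta N\bigr).$$
Here $\Gamma=\exp\bigl(C\Lambda\sqrt{\log(ed)}\bigr)$ in the shared model, and $\Gamma=(1+\eta^2d)^{CH}$ in the stage-wise model.

A shared instance is also a stage-wise instance, so either bound is available for it.

Call a finite family of targets *admissible* if its members have the same reference model and features, have $R=\bar R$, and satisfy both assumptions in the shared model with $B=1$ and $\zeta=0$. On such a family, the exact ratio would reveal the whole target.

**Theorem 4.2 (Lower bound).** Let $d\ge2$ and $\Lambda\ge C\log(dH)$. There are an admissible family and $N\le e^{C\Lambda}$ such that every algorithm has
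$$\mathbb E\operatorname{Regret}(N)\ge e^{c\Lambda}\sqrt N$$
on some member.

**Corollary 4.3 (Sharp threshold).** Let $d\to\infty$ with $\log H\asymp\log d$, and let $B=1$ and $\zeta=0$. The following hold in both models.

(a) If $\eta^2dH=O(\log d)$, regret $\operatorname{poly}(d,\log 2N)\sqrt N$ is achievable.

(b) Suppose $\eta^2dH/\log d\to\infty$, and fix $r$. For all large $d$, there is an admissible family with two actions on which every algorithm has worst-case expected regret at least $\eta N/240$, for each $N\le d^r$.

### 4.2 Comparison and Regimes

| Residual ratio error | Order of $\Lambda$ |
|---|---|
| $\eta\le1/\sqrt{dH}$ | $O(1)$ |
| $1/\sqrt{dH}\le\eta\le\min\{\sqrt{d/H},\sqrt{H/d}\}$ | $\eta\sqrt{dH}$ |
| $\eta\ge\sqrt{d/H}$ | $\eta^2H$ |
| $\eta\ge\sqrt{H/d}$ | $H\log(1+\eta^2d/H)$ |

*RWT with vanishing ratio error.* In the analysis of Chen et al. (2026), ratio errors accumulate over episodes. Under alignment at the optimum, a permanent error of order $1/\sqrt{dH}$ adds no linear term.

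*No re-weighting.* With $\widehat\omega\equiv1$, Corollary 4.3 says how far apart the two tasks can be before the missing ratio has a superpolynomial cost.

*The two terms of $\Lambda$.* The term $H\log(1+y)$ comes from repeated amplification of extrapolation error. The term $\eta^2H$ comes from states that are likely in the reference model but rare in the target.

## 5 Conclusion

Alignment at one continuation value suffices for $\sqrt N$ regret, and $\Lambda$ measures the cost of the remaining ratio error. These results are statistical. Algorithm 1 enumerates a net and plans in the reference model, so we make no claim about running time. The factor $\sqrt{\log(ed)}$ in the exponent remains open. In the stage-wise model we determine the polynomial threshold, but our exponents do not match in general above it.

## Appendix A. Proof of Theorem 4.1

### A.1 Preliminaries

After rescaling, $|Q^\theta|\le1$, $0\le D\le1$ and $\|\theta-\theta'\|\le1$. In the stage-wise model, the last norm is that of the concatenated vector.

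Let $\theta^*\in\Theta_0$ be nearest to the parameter in Assumption 2.2. The function $Q^*$ solves (1) with correction $\Delta^*$, and $\|\Delta_h^*-\delta_h^{\theta^*}\|_\infty\le1/(H\sqrt N)$. Hence
$$\|Q_h^{\theta^*}-Q_h^*\|_\infty\le N^{-1/2},\qquad\|Q_h^{\theta^*}-\mathcal B_hV_{h+1}^{\theta^*}\|_\infty\le2N^{-1/2}. \tag{3}$$
Write $\operatorname{gap}_h^\theta(s,a)=V_h^\theta(s)-Q_h^\theta(s,a)\ge0$.

**Lemma A.1.** We have $V_h^\theta-V_h^{\theta'}\le D_h^{\theta,\theta'}$, and
$$\mathbb E_{\bar P,\pi^\theta}\Bigl[\sum_{t\ge h}\operatorname{gap}_t^{\theta'}\Bigm|s_h\Bigr]\le D_h^{\theta,\theta'}(s_h)+D_h^{\theta',\theta}(s_h).$$

*Proof.* Let $U$ be the value of $\pi^\theta$ in the MDP $(\bar P,\bar R+\delta^{\theta'})$. Then $U\le V^{\theta'}$ and $V^\theta-U\le D^{\theta,\theta'}$, which gives the first claim. The expected sum of gaps equals $V^{\theta'}-U=(V^{\theta'}-V^\theta)+(V^\theta-U)$, which gives the second. ∎

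**The good event.** Given the past, the episodes of one call to Evaluate are an initial segment of an i.i.d. sequence. Let $p$ be a trigger's firing probability, and let $e_t(\theta)$ be the population version of $\hat e_t(\theta)$. The variable averaged in $\hat e_t$ is bounded by $3$ and vanishes unless the trigger fires. Also $|\Theta_0|\le(3BN)^{dH}$.

Bernstein's inequality and a union bound therefore give, with probability at least $1-1/N$,
$$|\hat p-p|\le\frac p4+\frac\iota n,\qquad|\hat e_t(\theta)-e_t(\theta)|\le\sqrt{\frac{p\iota}n}+\frac\iota n. \tag{4}$$
This holds simultaneously for all calls, all $n\le N$, all triggers, and all $t$ and $\theta$. We work on this event.

**Lemma A.2.** After $n$ episodes of a call with policy $\pi$, for all $\theta,\theta'\in\Theta$, all $b$ and all $x>0$,
$$\mathbb P_\pi\Bigl(\max_{h\in I_b}D_h^{\theta,\theta'}(s_h)>x\Bigr)\le\frac{8(S_n^2+A^2\iota/n)}{G^{2b}x^2}.$$

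*Proof.* For $x\ge1$ the left side is zero. For $x<1/N$ the right side exceeds one. Otherwise take a grid point $\lambda\in(x/2,x]$. By (4), the corresponding trigger has
$$p\le2(\hat p+\iota/n)\le\frac{2S_n^2}{G^{2b}\lambda^2}+\frac{2\iota}n.$$
The claim follows because $G^bx\le A$. ∎

We also use the following consequence of integrating tails. If $X\ge0$ and $\mathbb P(X>x)\le z^2/x^2$ for all $x>0$, then
$$\mathbb EX\le2z,\qquad(\mathbb EX^{3/2})^{2/3}\le3z. \tag{5}$$

### A.2 Analysis of One Cut

Consider a cut with trigger $(b,\theta^\circ,\theta',\lambda)$, and suppose $\theta^*\in\Theta$ before the cut. The parent and child agree before $\tau$, so they have the same firing probability $p$.

If the parent was played $n_0$ times, its stopping rule gives $n_0\lambda^2\hat p\ge W$. If the child was played $n$ times, then $A\sqrt{W/n}\le S'\le2G^b\lambda\sqrt{\hat p}$. With (4) and $W\ge64\iota$, these imply
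$$p/2\le\hat p\le2p,\qquad\lambda^2\ge W/N,\qquad n\lambda^2p\ge W/8. \tag{6}$$

In this subsection, $\mathbb P$ and $\mathbb E$ refer to a target episode of the child *conditioned on $\tau<\infty$*. Let $T=1+\max I_b$.

For the child, the numerator in Lemma A.2 is at most $10S'^2\le80G^{2b}\lambda^2p$. Dividing by $p$, we find that the discrepancy $D$ of any pair in $\Theta$ satisfies
$$\mathbb P\Bigl(\max_{t\in I_b}D_t(s_t)>x\Bigr)\le\frac{80\lambda^2}{x^2},\qquad\mathbb P\bigl(D_T(s_T)>x\bigr)\le\frac{80\lambda^2}{G^2x^2}. \tag{7}$$
In particular, $\mathbb ED_T\le18\lambda/G$.

**Lemma A.3 (Misalignment of a block).** Fix $\theta\in\Theta$. Put $f=V^\theta-V^{\theta^*}$ and $Y_t=f_{t+1}(s_{t+1})-(\bar P_tf_{t+1})(s_t,a_t)$. Then
$$\text{(a)}\quad\mathbb E\sum_{t=\tau}^{T-1}|g_t|\ge\frac\lambda2,\qquad\qquad\text{(b)}\quad\Bigl(\sum_{t\in I_b}\bigl(\mathbb E[\psi_tY_t]\bigr)^2\Bigr)^{1/2}\le\frac{\alpha\lambda}2.$$

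*Proof in Case II.* Here $T=\tau+1$, and Assumption 2.1 gives $\bar P\le2P$. Thus
$$\lambda<D_\tau^{\theta^\circ,\theta'}\le|g_\tau|+2P_\tau D_T^{\theta^\circ,\theta'}.$$
Taking expectations gives (a), since $36/G\le1/2$.

For (b), use $|(P-\bar P)f|\le2\eta P|f|$. Lemma A.1 and (7) give $\mathbb E|f_T|\le36\lambda/G$. Hence $|\mathbb E[\psi_\tau Y_\tau]|\le72\eta\lambda/G=\alpha\lambda/2$.

*Proof in Case I.* Here $\eta^2L\le c_1\le1$. None of the constants $C$ below depends on $C_0$ or $c_1$.

**Step 1: change of measure.** Define $\bar{\mathbb P}$ by keeping the law of the history up to $s_\tau$ and drawing the transitions at stages $\tau,\dots,T-1$ from $\bar P$. Norms $\|\cdot\|_q$ of random variables refer to $\bar{\mathbb P}$. The filtration at time $t$ is the history up to $s_{\max(t,\tau)}$. The likelihood ratio is the martingale
$$Z_t=\prod_{\tau\le j<t}\omega_j(s_{j+1}\mid s_j,a_j).$$

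Each $\omega_j-1$ has conditional mean zero and size at most $\eta\le1/2$. Taylor's theorem bounds the conditional means of $\omega_j^4$ and $\omega_j^{-8}$ by $1+C\eta^2$. Therefore $\bar{\mathbb E}Z_t^4\le C$ and $\bar{\mathbb E}Z_t^{-8}\le C$.

For martingale differences $d_t$, Burkholder's inequality (1973) and the triangle inequality give $\|\sum_td_t\|_4^2\le C\sum_t\|d_t\|_4^2$. So, for every deterministic unit vector $(w_t)_{t\in I_b}$,
$$\Bigl\|\sum_tw_t\psi_t(Z_{t+1}-Z_t)\Bigr\|_4\le C\eta,\qquad\|Z_T-1\|_4\le C\eta\sqrt L. \tag{8}$$

For any fixed pair in $\Theta$, let $X=\max_{\tau\le t\le T}D_t(s_t)$. Hölder's inequality, (5) and (7) give
$$\bar{\mathbb E}X^{4/3}=\mathbb E[Z_T^{-1}X^{4/3}]\le(\bar{\mathbb E}Z_T^{-8})^{1/9}(\mathbb EX^{3/2})^{8/9}\le C\lambda^{4/3}. \tag{9}$$

**Step 2: sums along the block.** We use the Garsia–Neveu inequality (Garsia, 1973). Suppose $o_t\ge0$ is adapted and bounded, and $\bar{\mathbb E}_t\sum_{j\ge t}o_j\le X$ for all $t$. Then $O=\sum_to_t$ satisfies $\|O\|_q\le q\|X\|_q$ for $q>1$.

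Indeed, the partial sums $O_t$ satisfy
$$O^q\le q\sum_to_tO_t^{q-1}=q\sum_t(O-O_{t-1})(O_t^{q-1}-O_{t-1}^{q-1}).$$
Conditioning each term at time $t$ gives $\bar{\mathbb E}O^q\le q\bar{\mathbb E}[XO^{q-1}]$, and Hölder's inequality finishes the argument.

The child follows $\pi^{\theta^\circ}$ from $\tau$ on. The definition of $D$, Lemma A.1 and (9) therefore give, for each $\vartheta\in\Theta$,
$$\Bigl\|\sum_{t=\tau}^{T-1}|\delta_t^{\theta^\circ}-\delta_t^\vartheta|\Bigr\|_{4/3}+\Bigl\|\sum_{t=\tau}^{T-1}\operatorname{gap}_t^\vartheta\Bigr\|_{4/3}\le C\lambda. \tag{10}$$

**Step 3: proof of (b).** By (1),
$$M:=\sum_{t=\tau}^{T-1}Y_t=f_T(s_T)-f_\tau(s_\tau)+\sum_{t=\tau}^{T-1}\bigl(\operatorname{gap}_t^\theta-\operatorname{gap}_t^{\theta^*}+\delta_t^\theta-\delta_t^{\theta^*}\bigr).$$
Thus $\|M\|_{4/3}\le C\lambda$, by Lemma A.1, (9) and (10).

The $Y_t$ with $t\ge\tau$ are $\bar{\mathbb P}$-martingale differences, so
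$$\mathbb E[\psi_tY_t]=\bar{\mathbb E}[\psi_t(Z_{t+1}-Z_t)Y_t].$$
Orthogonality of martingale differences, Hölder's inequality and (8) give
$$\sum_tw_t\mathbb E[\psi_tY_t]=\bar{\mathbb E}\Bigl[M\sum_tw_t\psi_t(Z_{t+1}-Z_t)\Bigr]\le C\eta\lambda.$$
Maximize over $w$ and take $C_0\ge2C$.

**Step 4: proof of (a).** Let $\Xi=\sum_{t=\tau}^{T-1}|g_t|+D_T^{\theta^\circ,\theta'}(s_T)$. Then $\bar{\mathbb E}\Xi=\bar{\mathbb E}D_\tau^{\theta^\circ,\theta'}>\lambda$, and $\|\Xi\|_{4/3}\le C\lambda$. By (8),
$$\mathbb E\Xi\ge\lambda-C\eta\sqrt L\,\lambda\ge3\lambda/4$$
when $c_1$ is small enough. Subtract $\mathbb ED_T\le\lambda/4$. ∎

**Lemma A.4.** The parameter $\theta^*$ survives the cut. The vectors $x_t=\mathbb E[\psi_t\phi_t]/\lambda$ have norm at most $\sqrt N$, and
$$\sum_{t\in I_b}\langle x_t,\theta_t^\circ-\theta_t'\rangle\ge\frac12,\qquad\sum_{t\in I_b}\langle x_t,\theta_t-\vartheta_t\rangle^2\le36\alpha^2 \tag{11}$$
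for all survivors $\theta,\vartheta$.

*Proof.* The norm bound follows from (6), and the first inequality is Lemma A.3(a). By (1),
$$e_t(\theta)-e_t(\theta^*)=\lambda p\,\langle x_t,\theta_t-\theta_t^*\rangle-p\,\mathbb E[\psi_tY_t].$$
By (3), (4) and (6), $\hat e_t(\theta)$ differs from this quantity by at most
$$\sqrt{p\iota/n}+\iota/n+2p/\sqrt N\le6\lambda p\sqrt{\iota/W}.$$
The Euclidean norm of these errors over the block is at most $\alpha\lambda p/8$.

Taking $\theta=\theta^*$ shows that $\theta^*$ survives. For any survivor, Lemma A.3(b) gives
$$\Bigl(\sum_t\langle x_t,\theta_t-\theta_t^*\rangle^2\Bigr)^{1/2}\le2\alpha+\frac\alpha8+\frac\alpha2\le3\alpha.$$
The triangle inequality gives the second inequality in (11). ∎

By induction, $\theta^*$ is never eliminated.

### A.3 Counting the Cuts

**Lemma A.5.** The number $n_{\rm cut}$ of cuts is at most $5dH\log(\sqrt N/\alpha)$ in the stage-wise model. It is at most $5kd^k\log(H\sqrt N/\alpha)$ in the shared model.

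*Proof.* Let $\Sigma_1,\dots,\Sigma_n$ be positive semidefinite matrices in dimension $q$, with norm at most $R^2$. For $0<\beta\le R$, set
$$M_0=\beta^2I,\qquad M_j=\Bigl(1-\frac1{4q}\Bigr)M_{j-1}+\frac{\Sigma_j}{4q}.$$
Suppose $\operatorname{tr}(M_{j-1}^{-1}\Sigma_j)\ge4q$ for every $j$. Then
$$\frac{\det M_j}{\det M_{j-1}}\ge\Bigl(1-\frac1{4q}\Bigr)^q\Bigl(1+\frac{\operatorname{tr}(M_{j-1}^{-1}\Sigma_j)}{4q}\Bigr)\ge\frac32.$$
Since $M_n\preceq R^2I$, it follows that $n\le5q\log(R/\beta)$.

For cut $j$, let $x_{j,t}$ be its vectors and let $u_j=\theta^\circ-\theta'$. Both parameters survived all earlier cuts. So $u_j$ satisfies the second inequality of (11) for each earlier cut, and $\|u_j\|\le1$.

*Stage-wise model.* Count the cuts of each block separately, restricting $u_j$ to that block. Take $\Sigma_j$ block diagonal with blocks $x_{j,t}x_{j,t}^\top$, and take $q=d|I_b|$, $\beta=6\alpha$ and $R=\sqrt N$.

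The matrix $M_{j-1}$ is block diagonal and is a convex combination of $\beta^2I$ and earlier $\Sigma_i$. Hence $u_j^\top M_{j-1}u_j\le36\alpha^2$. Cauchy–Schwarz and the first inequality of (11) give
$$\operatorname{tr}(M_{j-1}^{-1}\Sigma_j)\ge\frac1{144\alpha^2}\ge4dL,$$
where the last step uses (2). Sum the resulting counts over blocks.

*Shared model.* Put $x_j=\sum_tx_{j,t}$. Then $\langle x_j,u_j\rangle\ge1/2$, and $|\langle x_i,u_j\rangle|\le6\alpha\sqrt L$ for $i<j$.

Work in the space of symmetric $k$-tensors, whose dimension is
$$q=\binom{d+k-1}k\le\min\bigl\{d^k,\,(e(1+d/k))^k\bigr\}.$$
Take $\Sigma_j=x_j^{\otimes k}(x_j^{\otimes k})^\top$, $\beta=(6\alpha\sqrt L)^k$ and $R=(H\sqrt N)^k$. The same argument applied to $u_j^{\otimes k}$, together with (2), gives
$$\operatorname{tr}(M_{j-1}^{-1}\Sigma_j)\ge(144\alpha^2L)^{-k}\ge(4e(1+d/k))^k\ge4q.\qquad∎$$

### A.4 Summing the Regret

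Returned scores lie in $[A/\sqrt N,A]$, and each return to step 2 doubles the score. A phase therefore has at most $J=2+\lceil\log_2N\rceil$ calls. Each policy in the phase takes its actions from at most $J$ policies $\pi^\theta$ with $\theta\in\Theta$.

Suppose a call with policy $\pi$ has not stopped after $n$ episodes. Lemma A.2 and (5) give $\mathbb E_\pi D_h(s_h)\le7A\sqrt{W/n}$ for every pair in $\Theta$. Lemma A.1 gives
$$\operatorname{gap}_h^{\theta^*}(s,\pi_h^\theta(s))\le D_h^{\theta,\theta^*}(s)+D_h^{\theta^*,\theta}(s).$$
Combining these with (3),
$$V_1^*-V_1^\pi=\mathbb E_\pi\sum_h(V_h^*-Q_h^*)\le14HJA\sqrt{W/n}+2H/\sqrt N.$$

For a call of length $n'\ge2$, finished or not, take $n=n'-1$. Its regret is at most $CHJA\sqrt{Wn'}$, and this bound is trivial for $n'=1$. There are at most $J(n_{\rm cut}+1)$ calls. Applying Cauchy–Schwarz and undoing the rescaling,
$$\operatorname{Regret}(N)\le CBH^2J^{3/2}A\sqrt{W(n_{\rm cut}+1)N}.$$
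Failure of the good event adds at most $H$ in expectation.

The stage-wise bound now follows from (2) and Lemma A.5. In the shared model, $\log(1+y)\ge y/(1+y)$ gives $\eta^2d/k\le\sqrt\ell\,y(1+y)$. Therefore
$$H\log(1+v)\le\eta^2H+2\sqrt\ell\,H\log(1+y),\qquad k\log d\le\ell+\sqrt\ell\,H\log(1+y).$$
These give the shared bound.

It remains to remove the two restrictions of Section 3. Raising $\eta$ to $1/(2\sqrt{dH})$ changes $\Gamma$ by at most a polynomial factor. If $N^{-1/2}<\zeta\le1$, restart every $\lfloor\zeta^{-2}\rfloor$ episodes, which replaces $\sqrt N$ by $C\zeta N$. If $\zeta>1$, the bound is trivial. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Building Admissible Families

Let $\beta=\eta/3$. A *skeleton* is a reward-free system with features on stages $1,\dots,H-1$. Each step is either deterministic or the flip of a coin $\xi\in\{\pm1\}$. Coins are fair under $\bar P$ and have mean $\beta$ under a second kernel $P^\circ$. Write $\nabla=P^\circ-\bar P$. Action sets are padded with duplicates, and unused stages have zero features.

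Fix unit vectors $x_1,\dots,x_K$ with $K\ge2$. Let $V^i$ solve (1) in the skeleton with parameter $x_i$, and define
$$\rho_h^i=\phi_h^\top x_i-\nabla V_{h+1}^i.$$

**Lemma B.1.** Suppose $|\rho^i|\le\eta/6$ for all $i$, and let $\rho^0$ be any further function with the same bound. Suppose that:

- the skeleton starts by selecting $j\in[K]$ through deterministic steps with zero features, and selecting $j\ne i$ lowers $V^i$ by at least $\Delta$;
- under $P^\circ$, every policy satisfies
$$\frac NK\sum_{i=1}^K\mathbb E\sum_h(\rho_h^i-\rho_h^0)^2\le\frac1{40}. \tag{12}$$

Then there is an admissible family on which every algorithm has worst-case expected regret at least $\Delta N/4$.

*Proof.* Append a bit $z$ to the state, initially zero. In every task the reward is the current bit. The reference model moves by $\bar P$ and draws an independent fair next bit. Target $i$ moves by $P^\circ$ and independently draws the next bit with mean $1/2+\rho_h^i(s,a)$. The ratio lies in $[(1-\eta/3)^2,(1+\eta/3)^2]\subseteq[1-\eta,1+\eta]$.

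Backward induction shows that the optimal value in target $i$ is $z+(H-h)/2+V_h^i(s)$. Its mismatch at the optimum is thus $\rho_h^i+\nabla V_{h+1}^i=\phi_h^\top x_i$, where $\phi_H=0$. So the family is admissible.

Define a comparison task $0$ in the same way from $\rho^0$. For Bernoulli means in $[5/12,7/12]$, the KL divergence is at most five times their squared difference. By the chain rule and (12), the divergence of the $N$-episode law under task $0$ from that under task $i$ is at most $1/8$ on average over $i$. Pinsker's inequality bounds the average total variation distance by $1/4$.

The expected fraction of episodes that first select $i$ in target $i$ is therefore at most $1/K+1/4\le3/4$ on average over $i$. Every other episode loses at least $\Delta$. ∎

### B.2 Amplification by Majority Votes

**Proposition B.2.** Suppose unit vectors $x_1,\dots,x_K\in\mathbb R^d$ satisfy $|\langle x_i,x_j\rangle|\le\varepsilon$ for $i\ne j$, where $0<\varepsilon\le1/200$. Let $L$ be the least odd integer with $\eta\sqrt L\ge120\varepsilon$. Take $q=1$ with $K$ actions, or $q=\lceil\log_2K\rceil$ with two actions. Suppose $m=\lfloor(H-1-q)/(L+q)\rfloor\ge1$.

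Then some admissible family forces expected regret at least $\eta N/240$ whenever
$$N\le H^{-1}\min\Bigl\{K,\ \max\{2,\eta/(60\varepsilon)\}^{2m}\Bigr\}.$$

*Proof.* **Majority.** Let $\operatorname{Maj}\in\{\pm1\}$ be the majority of $L$ coins, and let $\mu$ be its mean under $P^\circ$. Since $L\le2+(120\varepsilon/\eta)^2$, we have $\beta^2L\le1/9$.

Under fair coins, $\prod_t(1+\beta\xi_t)-1-\beta\sum_t\xi_t$ has $L^2$ norm
$$\bigl((1+\beta^2)^L-1-\beta^2L\bigr)^{1/2}\le\beta^2L.$$
Also $\mathbb E|\sum_t\xi_t|\ge\sqrt{L/3}$, by Hölder's inequality and the fourth moment. Hence
$$\mu\ge\beta\sqrt{L/3}-\beta^2L\ge\beta\sqrt L/5.$$
Put $G=\mu/(4\varepsilon)\ge\max\{2,\eta/(60\varepsilon)\}$ and $\sigma_b=(\eta/120)G^{1-b}$. Then
$$\sigma_{b+1}\beta/\varepsilon=4\sigma_b\beta/\mu\le\eta/6. \tag{13}$$

Let $u$ and $\bar u$ be the conditional means of $\operatorname{Maj}$ given the coins so far, under $P^\circ$ and $\bar P$ respectively. Both $|\nabla u|$ and $|\nabla\bar u|$ are at most $\beta$.

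**The skeleton.** Define $F_j\in[-1,1]^K$ by $F_j(i)=\mathbf 1\{i\ne j\}\langle x_j,x_i\rangle/\varepsilon$. Block $b\in[m+1]$ starts at a state labelled by some $F\in[-1,1]^K$, with $F=0$ in the first block. The learner selects $j\in[K]$ in $q$ steps. Put $w_j=(3+F(j))/4\in[1/2,1]$.

- If $b\le m$, then $L$ coins are flipped and recorded in the state. Each flip has feature $(\sigma_{b+1}w_j/\varepsilon)(\nabla u)\,x_j$. The next block has label $w_j\operatorname{Maj}\cdot F_j$.
- If $b=m+1$, the last selection step has feature $4\sigma_{m+1}w_jx_j$.

All other features are zero. Finitely many labels occur, and all features have norm at most one by (13).

**Values.** Fix $i$ and put $\nu_b=3\sum_{b'=b}^{m+1}\sigma_{b'}$, with $\nu_{m+2}=0$. We claim that selecting $j$ in block $b$ has value
$$\nu_{b+1}+4\sigma_bw_j\langle x_j,x_i\rangle. \tag{14}$$
Given (14), the maximum is at $j=i$, so the block's starting state has value $\nu_b+\sigma_bF(i)$.

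The claim is immediate for $b=m+1$. Suppose it holds for $b+1$. Since $u$ is a $P^\circ$-martingale, the remaining terms $\nabla u$ have expected sum $u-\bar u$ under $\bar P$. So during the flips of block $b$,
$$V^i=\nu_{b+1}+\sigma_{b+1}w_j\Bigl[\frac{\langle x_j,x_i\rangle}\varepsilon(u-\bar u)+F_j(i)\,\bar u\Bigr]. \tag{15}$$
Before the first flip, $u=\mu$ and $\bar u=0$, which gives (14). In the first block, a wrong selection loses at least $3\sigma_1(1-\varepsilon)\ge\eta/60$.

**Information.** If $j\ne i$, the bracket in (15) equals $F_j(i)u$. Then $\nabla V^i=\phi^\top x_i$, so $\rho^i=0$ throughout the flips.

If $j=i$, then $\rho^i=(\sigma_{b+1}w_j/\varepsilon)\nabla\bar u$, whose size is at most $\eta/6$ by (13).

At the last selection step, $|\rho^i|\le(\eta/6)G^{-m}$. At all remaining steps, $\rho^i=0$.

Take $\rho^0=0$. At each flip, at most one index $i$ contributes to (12). The left side of (12) is therefore at most
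$$N(\eta/6)^2(H/K+G^{-2m})\le1/72.$$
Lemma B.1 completes the proof. ∎

### B.3 States That the Target Rarely Visits

**Proposition B.3.** Let $d\ge2$ and $\eta^2H\ge C\log(2H)$. For some $N\le e^{C\eta^2H}$, an admissible family forces expected regret at least $e^{c\eta^2H}\sqrt N$.

*Proof.* Put $L=H-3$, $K=\lfloor e^{\beta^2L/10}\rfloor$ and $\sigma=\eta/6$. Let $x_1,\dots,x_K$ be equally spaced on a unit circle, and let $x_1',\dots,x_K'$ be the midpoints of the arcs between them.

The learner selects $j$, and then $L$ coins are flipped. On the event $E=\{\sum_t\xi_t\le0\}$, a final decision offers the features $\sigma x_j,\sigma x_1',\dots,\sigma x_K'$. All other features are zero. We have $\bar P(E)\ge1/2$, while Hoeffding's inequality gives $P^\circ(E)\le e^{-\beta^2L/2}\le K^{-5}$.

Let $\epsilon=1-\cos(\pi/K)\in[4/K^2,5/K^2]$, and let $\bar u$ be the conditional probability of $E$ under $\bar P$. During the flips,
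$$V^i=\sigma\bigl(1-\epsilon\mathbf 1\{j\ne i\}\bigr)\bar u,\qquad\rho^i=-\nabla V^i.$$
So a wrong selection loses at least $\sigma\epsilon/2$. Also $|\rho^i|\le\sigma$ at every step.

Take $\rho^0=-\sigma(1-\epsilon)\nabla\bar u$ during the flips, and $\rho^0=0$ elsewhere. The left side of (12) is at most
$$N\sigma^2(H\epsilon^2/K+K^{-5})\le2N\sigma^2H\epsilon^2/K.$$
Choose $N=\lfloor K/(80H\sigma^2\epsilon^2)\rfloor$, which lies between $1$ and $K^5$. Lemma B.1 gives regret at least
$$\sigma\epsilon N/8\ge c\sqrt{KN/H}\ge e^{c\eta^2H}\sqrt N.\qquad∎$$

### B.4 Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** Since $\Lambda\le2H\log(dH)$, the hypothesis makes $H$ large. If $\eta^2H\ge\Lambda/2$, apply Proposition B.3.

Otherwise $\Lambda_1:=H\log(1+y)\ge\Lambda/2$. Then $\eta^2H\le\Lambda_1\le\eta\sqrt{dH}$, which implies $\Lambda_1\le d$ and $\eta\ge1/\sqrt{dH}$.

Take $\varepsilon=\sqrt{\Lambda_1/d}/200$ and $K=\lfloor e^{\varepsilon^2d/4}\rfloor$. By Hoeffding's inequality and a union bound, $K$ independent uniform points of $\{\pm d^{-1/2}\}^d$ have all pairwise inner products in $[-\varepsilon,\varepsilon]$ with positive probability. Apply Proposition B.2 with $q=1$.

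- If $y\le1$, then $L\le2+\Lambda_1/(\eta^2d)\le3H/\Lambda_1$. Hence $m\ge c\Lambda$ and $2^{2m}\ge e^{c\Lambda}$.
- If $y>1$, then $\varepsilon/\eta\le1/(200\sqrt y)$. Hence $L=1$, $m\ge H/4$, and $(\eta/(60\varepsilon))^{2m}\ge(1+y)^m\ge e^{c\Lambda}$.

In both cases the regret is at least $\eta N/240$ at $N=\lfloor e^{c\Lambda}/H\rfloor$. The hypothesis $\Lambda\ge C\log(dH)$ absorbs the polynomial factors. ∎

**Proof of Corollary 4.3.** Part (a) follows from Theorem 4.1, because $(1+\eta^2d)^{CH}\le e^{C\eta^2dH}$.

For (b), we use the vectors of DeVore (2007). Fix an integer $r'\ge1$ and a prime $p\in[\sqrt d/2,\sqrt d]$. To each polynomial of degree at most $r'$ over $\mathbb F_p$, assign the normalized indicator of its graph in $\mathbb R^{p^2}\subseteq\mathbb R^d$. Distinct polynomials agree in at most $r'$ places. This gives $K=p^{r'+1}$ unit vectors with $\varepsilon=r'/p$.

Choose $r'$ so that $K/H\ge d^r$ for all large $d$. In the two-action version of Proposition B.2, we have $q=O(\log d)$ and $L=O(1+1/(\eta^2d))$. Hence
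$$m=\Omega\bigl(\min\{\eta^2dH,\ H/\log d\}\bigr),$$
so $m/\log d\to\infty$. Thus $2^{2m}/H\ge d^r$ for all large $d$, and the proposition applies to every $N\le d^r$. ∎
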